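# The Price of Accuracy in Stochastic Safety: Verification versus Synthesis for Piecewise-Affine Systems with Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid abstractions compute the safety probability of a stochastic system to any accuracy $\epsilon$, at a cost of $\epsilon^{-\Theta(n)}$ in state dimension $n$. Barrier functions are used in the hope of avoiding this cost. This paper determines when it can be avoided for piecewise-affine systems with additive uniform noise. We fix $n$ and allow factors polynomial in the model's description length, its horizon, and its scale relative to the noise.

For a given piecewise-affine policy in any dimension, and for optimal synthesis in dimension one, we give algorithms of cost $\epsilon^{-o(1)}$. They build a barrier function from a coarse abstraction. For $n\ge2$ and only two actions, the Exponential Time Hypothesis (ETH) implies that every deterministic algorithm has worst-case cost $\epsilon^{-\Omega(n)}$. Grids are then optimal up to a constant factor in the exponent. Under the nondeterministic version of ETH, and for large $n$, the same bound holds for merely checking a safety certificate of any form. The hard systems have Lipschitz kernels, noise of unit width in every coordinate, size polylogarithmic in $1/\epsilon$, and horizon $O(\log\log(1/\epsilon))$.

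**Index Terms.** Barrier Function, Computational Complexity, Finite Abstraction, Probabilistic Safety, Stochastic Systems

## I. Introduction

Safety-critical control systems must meet very small failure probabilities. A formal method is useful for them only if its error is smaller still. It therefore matters how quickly the cost of a guarantee grows as its error shrinks.

Two families of methods dominate. *Stochastic barrier functions* (SBFs) bound the failure probability through one-step inequalities [2], [3]. *Finite abstractions* partition the state space and solve a finite model [4], [5]. Laurenti and Lahijanian [1] showed that both approximate the same *dynamic program* (DP). Their comparison favors abstractions for accuracy and SBFs for effort, and they asked whether a combination could scale better than either.

Later work introduced piecewise and time-varying barriers [6], [7], proved converse barrier theorems [8], and studied which abstractions converge [9]. These results do not identify the least possible cost of a given accuracy. Higher-order schemes improve on grids, but they require smooth densities [10].

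The available lower bounds do not identify that cost either. Chow and Tsitsiklis [11] count queries to an unknown Lipschitz model, so their bound does not restrict a method that reads the equations of the system, as sum-of-squares programming does. The bounds in [12] concern the size of abstractions of deterministic systems. There is also reason to expect noise to help: it erases fine detail, and it can remove computational obstacles present in noiseless dynamics [13].

This paper studies the question for explicitly given piecewise-affine systems with additive uniform noise, in a fixed dimension $n$. The answer depends on whether there is a decision to make. The main contributions are:

- a construction of barrier functions from a coarse abstraction whose error has any prescribed order in the cell size, for kernels that are Lipschitz in total variation (Theorem 1);
- for the piecewise-affine class, algorithms of cost $\epsilon^{-o(1)}$ for verification in every fixed dimension and for synthesis in dimension one (Theorem 2), with a nearly matching lower bound under ETH (Proposition 2);
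- a proof that, under ETH, synthesis with two actions costs $\epsilon^{-\Theta(n)}$ in this class for every $n\ge2$ (Theorem 3), which is the main result; and
- the same lower bound for checking any kind of safety certificate, under nondeterministic ETH and for large $n$ (Theorem 4).

Section II defines the problem. Section III presents the algorithms and Section IV the lower bounds for synthesis. Section V compares the cases, and Section VI lists open questions. All proofs are in Section VII.

## II. Probabilistic Safety and Its Accuracy Exponent

We study the system

$$
\mathbf x[k+1]=f(\mathbf x[k],\mathbf u[k])+\mathbf v[k], \tag{1}
$$

where $\mathbf x[k]\in\mathbb R^n$, $\mathbf u[k]\in U$, and the $\mathbf v[k]$ are independent and uniform on $[-\frac12,\frac12]^n$. Noise on any other nondegenerate box reduces to this case by an affine change of coordinates. All norms are supremum norms, and $z_+=\max(z,0)$.

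**Definition 1 (Instance).** An instance consists of the following rational data:

- a safe set $X_{\rm s}$, given as a disjoint union of bounded convex polyhedra $D_i$, with strict inequalities allowed;
- an action set $U$, given as a disjoint union of nonempty compact polytopes $U_j$;
- a map $f$ that is affine on each $D_i\times U_j$;
- a nonempty initial polytope $X_0\subseteq X_{\rm s}$ and a horizon $H\ge1$.

Its *size* $s\ge2$ is the least integer that bounds the bit length of the data, the horizon, and the absolute values of the coefficients of $f$ and of the coordinates in $X_{\rm s}$ and $U$.

**Remark 1.** A given stationary piecewise-affine policy can be absorbed into $f$. *Verification* is thus the case $|U|=1$, and the description of the policy counts towards $s$. The values of $f$ outside $X_{\rm s}$ do not affect safety.

### A. Probabilistic Safety

**Definition 2 (Optimal Probabilistic Safety).** With the supremum taken over all feedback policies, let

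$$
P^*=\sup_\pi\ \inf_{x_0\in X_0}P\big(\mathbf x[k]\in X_{\rm s}\text{ for }0\le k\le H\mid \mathbf x[0]=x_0,\pi\big).
$$

We split the Bellman operator into an averaging step and a decision step:

$$
(\mathsf SW)(z)=\mathbb E\,W(z+\mathbf v),\qquad (\mathsf MQ)(x)=\mathbf 1_{X_{\rm s}}(x)\sup_{a\in U}Q(f(x,a)).
$$

Here $z$ ranges over a cube $Z\supseteq f(X_{\rm s}\times U)$ of side $s^{O(1)}$. Both operators are nonexpansive. The standard DP characterization [1], [14] reads

$$
W_0=\mathbf 1_{X_{\rm s}},\qquad W_{t+1}=\mathsf{MS}W_t,\qquad P^*=\inf_{X_0}W_H. \tag{2}
$$

The index $t$ counts remaining steps, so $W_t=1-V^*_{H-t}$ in the notation of [1]. Comparing two translates of the noise cube gives

$$
|\mathsf SW(z)-\mathsf SW(z')|\le\Lambda\,\|W\|\,\|z-z'\| \tag{3}
$$

with $\Lambda=2n$, for every bounded measurable $W$. In particular, the suprema in (2) are attained.

### B. The Accuracy Exponent

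Throughout, $\epsilon=2^{-L}$ with $L$ a positive integer. To *solve* an instance is to return an interval of length at most $\epsilon$ that contains $P^*$.

**Definition 3 (Accuracy Exponent).** The accuracy exponent of a class of instances of dimension $n$ is the infimum of all $\gamma$ for which a deterministic algorithm solves the class in $s^{O(1)}\epsilon^{-\gamma}$ bit operations. The polynomial in $s$ may depend on $n$ and $\gamma$.

The usual grid argument provides the benchmark.

**Proposition 1.** *The class of all instances of dimension $n$ has accuracy exponent at most $2n$.*

## III. Barrier Functions from Coarse Abstractions

An abstraction discards the variation of the value function inside each cell. By (3), one noise step damps this information. We can therefore recover it from the last few steps without refining the cells.

The construction applies beyond System (1). Suppose the next state has law $\mu_{f(x,a)}$, where $f$ is a Borel map into a bounded Borel subset $Z$ of a Euclidean space. Put $\mathsf SW(z)=\int W\,d\mu_z$, and assume (3) for some $\Lambda>0$. With $f(x,a)=(x,a)$, this covers the systems of [1] that have a bounded safe set and a uniform Lipschitz constant, including those with non-additive noise.

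Partition $Z$ into Borel cells $Z_1,\dots,Z_N$ of diameter at most $\delta$, and choose points $z_l\in Z_l$. Let $\Pi Q$ be the function equal to $Q(z_l)$ on $Z_l$. Fix an order $r\ge1$. Set $B_t^0=0$ for all $t$, and for $1\le i\le r$ define

$$
B_0^i=\mathbf 1_{X_{\rm s}},\qquad
C_t^i=\Pi\mathsf S\big(B_t^r-B_t^{i-1}\big),\qquad
B_{t+1}^i=\mathsf M\big(\mathsf SB_t^{i-1}+C_t^i\big). \tag{4}
$$

Each $C_t^i$ is a table of $N$ numbers. Each $B_t^i$ is obtained from such tables by at most $i$ nested Bellman steps, however large $t$ is. For $r=1$, (4) is an abstraction with representative points.

**Theorem 1.** *Assume (3), and suppose that $\beta:=(3\Lambda\delta)^r\le1/H$. Then*

$$
\|B_{t+1}^r-\mathsf{MS}B_t^r\|\le\beta\quad(t<H),\qquad \|B_t^r-W_t\|\le\beta t\quad(t\le H).
$$

*This remains true if every $C_t^i$ and $B_{t+1}^i$ is computed with uniform error at most $\frac12(\Lambda\delta)^r$.*

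It follows that $\bar B_t=1-B_t^r+\beta t$ is a time-varying control barrier function. It is nonnegative, it is at least one outside $X_{\rm s}$, and on $X_{\rm s}$ it satisfies

$$
\inf_{a\in U}\mathbb E[\bar B_t(x')\mid x,a]\le\bar B_{t+1}(x).
$$

The safety bound it certifies is within $2\beta H$ of the optimum.

**Remark 2.** Recursion (4) is a form of defect correction [15]. Without control, it is closely related to truncating the Mori–Zwanzig memory expansion, as in [16]. We use it because it bounds the nesting depth even when $\mathsf M$ is nonlinear.

### A. Verification and Scalar Synthesis

Theorem 1 needs only about $\epsilon^{-n/r}$ cells. It gives a fast algorithm when $r$ nested steps can be evaluated in time polynomial in $N$, with a degree independent of $r$. This is possible in two cases.

**Theorem 2.** *Fix $n$. Instances with $|U|=1$, and all instances with $n=1$, can be solved deterministically in time*

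$$
s^{O(1)}\,2^{O\left(\sqrt{L\log(sL)}\right)}.
$$

*Both classes have accuracy exponent zero.*

The square root cannot be improved. ETH [17] asserts that, for some $c>0$, no deterministic algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$. The next statement adapts the volume argument of Dyer and Frieze [18].

**Proposition 2.** *Under ETH, there is $c>0$ such that no deterministic algorithm solves the instances with $n=1$ and $|U|=1$ in time $s^{O(1)}2^{c\sqrt L}$.*

## IV. Lower Bounds for Control Synthesis

Theorem 1 also holds for controlled systems in every dimension, so their value functions have short descriptions. Nevertheless, a second action and a second state variable make these descriptions expensive to evaluate.

**Theorem 3.** *Assume ETH. There is $c>0$ such that, for every $n\ge2$, the accuracy exponent $\alpha_n$ of the $n$-dimensional instances with two actions satisfies*

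$$
cn\le\alpha_n\le2n.
$$

*The lower bound holds even under all of the following restrictions:*

- *$s=L^{O(1)}$ and $H=O(\log L)$;*
- *$X_{\rm s}$ is a union of boxes and $X_0$ is a box;*
- *the linear parts of $f$ have entries in $\{0,\pm1\}$;*
- *$f$, and hence the kernel, is Lipschitz with constant $L^{O(1)}$.*

*For $n=2$, the exponent is positive even when $X_0$ is a single point.*

The difficulty is that the noise has unit width, so every step attenuates fine detail. Carrying $m$ bits through $m$ steps leaves a signal of size $2^{-\Theta(m^2)}$, which gives only Proposition 2. The proof avoids this loss in four steps.

1. A safe box at the edge of the noise support integrates the value function, and finite differences undo the integration. Reading detail of width $\omega$ attenuates the signal by only $\omega^{O(1)}$.
2. A choice between two actions turns functions with peaks on sets $A$ and $A'$ into a function with peaks on $A+A'$. The number of peaks is squared in a constant number of steps.
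3. A peak needs to be only narrow enough to avoid its neighbors. Its center can carry many more digits, and symmetry preserves them exactly. The numbers of bits lost at successive levels then form a geometric series.
4. The worst initial state searches $n-1$ coordinates jointly, while each test of that state reads only three of them.

**Remark 3.** Simulating subtraction inside a monotone Bellman recursion has a precedent for finite MDPs [19]. Repeated squaring of complexity underlies the lower bounds for real quantifier elimination [20]. Splitting Boolean variables into blocks is standard in ETH lower bounds [21]. The new element is to perform such a computation through full-dimensional noise while losing only linearly many bits.

### A. Safety Certificates

A barrier function might be hard to find and yet easy to check, for example when a learning algorithm supplies it. The next definition charges nothing for the search.

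**Definition 4 (Checker).** A checker is a deterministic algorithm that reads an instance, a threshold $p$, and an arbitrary string called the certificate. It is *sound* if it accepts only when $P^*\ge p$. It *has exponent $\gamma$* if, whenever $p$ is a multiple of $\epsilon$ and $P^*\ge p+\epsilon$, it accepts some certificate within $s^{O(1)}\epsilon^{-\gamma}$ steps.

A certificate may contain a controller, a polynomial or neural barrier, and any supporting evidence, such as sum-of-squares multipliers or a solver's proof.

Nondeterministic ETH asserts that, for some $c>0$, no nondeterministic algorithm recognizes the unsatisfiable 3-CNF formulas on $m$ variables in time $O(2^{cm})$. It is a weak form of the hypothesis of [22].

**Theorem 4.** *Assume nondeterministic ETH. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, no sound checker for the $n$-dimensional instances with two actions has exponent less than $cn$. This holds under the four restrictions listed in Theorem 3.*

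## V. Verification vs Synthesis: Costs and Limits

Table I collects the results. We discuss them along the criteria used in [1].

**Table I.** Dependence on $\epsilon=2^{-L}$ for System (1) with $n$ fixed. Factors $s^{O(1)}$ are omitted.

| Problem | Upper bound | Lower bound under ETH |
|---|---|---|
| Verification, any $n$ | $2^{O(\sqrt{L\log(sL)})}$ | $2^{\Omega(\sqrt L)}$ |
| Synthesis, $n=1$ | $2^{O(\sqrt{L\log(sL)})}$ | $2^{\Omega(\sqrt L)}$ |
| Synthesis, $n\ge2$ | $\epsilon^{-2n-o(1)}$ | $\epsilon^{-\Omega(n)}$ |

- **Soundness and optimality.** The algorithms return guaranteed two-sided bounds, with rounding included. Theorem 1 shows that time-varying barriers can converge to the optimum on one fixed partition with $3\Lambda\delta<1$.
- **Accuracy.** For verification, the $\epsilon^{-\Theta(n)}$ cost of a grid comes from the method. For synthesis with $n\ge2$, ETH implies that it comes from the problem.
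- **Computational effort.** An SBF is found by a single optimization problem. Under the assumptions of Theorem 4, this does not improve the order of the worst-case exponent. On some instances, a barrier method must either fail to prove a claim that holds with margin $\epsilon$, or spend $\epsilon^{-\Omega(n)}$ time checking it.
- **Scalability.** Theorem 2 removes the dimension from the accuracy exponent only. Its polynomial in $s$ still depends on $n$. Theorem 3 does not conflict with Rust's randomized method [23], which estimates values at given states. Our growth with $n$ uses the worst case over $X_0$.

## VI. Conclusion and Future Directions

For piecewise-affine systems with uniform noise in fixed dimension, combining barriers with abstractions reduces the accuracy exponent of verification to zero. Under ETH, no method does the same for synthesis beyond dimension one, and grids already have an exponent of the right order.

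Three questions remain. First, the constant in Theorem 3 is small, and the exact exponent is unknown. Second, the lower bounds use the edges of the uniform density and say nothing about Gaussian noise. It would be useful to know which bounded distributions behave in the same way. Third, the hard safe sets are disconnected, and structural assumptions such as convexity may permit faster synthesis.

## VII. Proofs

We use three published facts.

- **(F1)** The volume of a rational polytope with $q$ inequalities in $\mathbb R^d$ can be computed exactly in time $q^{O(d)}$ times a polynomial in its bit length, by recursion over facets [24].
- **(F2)** For a fixed number of variables, first-order sentences over the reals can be decided in time polynomial in their length and degrees [25]. Bisection therefore approximates roots, and infima of polynomials on bounded polyhedra, in polynomial time.
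- **(F3)** For every $\delta>0$, a 3-CNF formula on $m$ variables can be rewritten in time $2^{\delta m}m^{O(1)}$ as a disjunction of at most $2^{\delta m}$ such formulas with $O_\delta(m)$ clauses each [17].

Call a system of linear equations in $m$ Boolean variables *sparse* if its coefficients and constants lie in $\{0,\pm1\}$, each equation has at most three variables, and each variable occurs in at most three equations.

A clause $\ell_1\vee\ell_2\vee\ell_3$ holds exactly when there are bits $y_1,\dots,y_4$ with

$$
y_1+y_2=\ell_1,\qquad y_2+y_3=1-\ell_2,\qquad y_3+y_4=\ell_3.
$$

Give each occurrence of a variable its own copy, and chain the copies by equalities. This produces a sparse system of size linear in the number of clauses. By (F3), ETH gives $c_0>0$ such that solvability of sparse systems cannot be decided in time $O(2^{c_0m})$. Nondeterministic ETH gives the same bound for recognizing unsolvable systems nondeterministically.

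For a set $E$ of such equations, with residuals $e_0(\xi),e_1(\xi),\dots$, put

$$
\operatorname{err}_E(\xi)=\sum_j8^je_j(\xi).
$$

Each residual has absolute value at most $4$. Hence this integer affine function vanishes exactly on the solutions of $E$. Any partial sum of its constant and variable terms has absolute value less than $8^{|E|}$.

### A. Proof of Proposition 1

By (3), $\mathsf SW_t$ is $2n$-Lipschitz, so $W_t$ is $O(s)$-Lipschitz on each $D_i$. Intersect $Z$ and every $D_i$ with a grid of mesh $\delta$, and choose a rational point in each nonempty cell. Run (2), replacing the result of each operator by its piecewise-constant interpolant. Each step adds an error $O(s\delta)$, including rounding.

Consider a state cell with representative $x$ and a cell of $Z$ with representative $z$. We need the volume of the part of the state cell inside $z+[-\frac12,\frac12]^n$. We also need to know whether $f(x,U)$ meets the cell of $Z$. These follow from (F1) and linear programming.

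There are $s^{O(1)}\delta^{-2n}$ such pairs. Take $\delta$ to be a small multiple of $\epsilon/s^2$, and minimize over the cells that meet $X_0$. ∎

### B. Proof of Theorem 1

The functions to which $\mathsf M$ is applied are Borel, so their images are universally measurable and all integrals are defined. Put $\theta=\Lambda\delta$, and note that $3\theta\le1$. By (3),

$$
\|(\mathrm{Id}-\Pi)\mathsf SW\|\le\theta\|W\|.
$$

We prove by induction on $t\le H$ that

$$
\|B_t^r-W_t\|\le\beta t,\qquad \|B_t^i-B_t^r\|\le2(3\theta)^i\quad(0\le i\le r). \tag{5}
$$

Both bounds hold at $t=0$. Up to the error in $C_t^i$,

$$
\mathsf SB_t^{i-1}+C_t^i-\mathsf SB_t^r=(\mathrm{Id}-\Pi)\mathsf S(B_t^{i-1}-B_t^r).
$$

Since $\mathsf M$ is nonexpansive, (5) gives, for $1\le i\le r$,

$$
\|B_{t+1}^i-\mathsf{MS}B_t^r\|\le2\theta(3\theta)^{i-1}+\theta^r\le(3\theta)^i .
$$

The case $i=r$ is the claimed one-step bound, and it implies the first part of (5) at $t+1$. The triangle inequality gives the second part for $i\ge1$. For $i=0$, use $\|B_{t+1}^r\|\le1+\beta H\le2$. ∎

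### C. Proof of Theorem 2

Let $1\le r\le L$, and let $\delta$ be the largest power of two with $\beta H\le\epsilon/4$. A grid of mesh $\delta$ on $Z$ has $N=s^{O(1)}2^{O(L/r)}$ cells.

The tolerance $\rho=\frac12(\Lambda\delta)^r$ satisfies $\log(1/\rho)=O(L+\log s)$. The table entries are bounded by (5), and we round them to that many bits.

We show that (4) can be run, and $\inf_{X_0}B_H^r$ found within $\epsilon/4$, in time

$$
N^{O(1)}(sL)^{O(r)}, \tag{6}
$$

with implied constants depending only on $n$. The choice $r=\lceil\sqrt{L/\log(sL)}\rceil$ then gives the stated time. A large constant $r$ gives an arbitrarily small accuracy exponent.

**One action.** Now $\mathsf M$ is linear, and $\mathbf 1_{X_{\rm s}}=\mathsf M\mathbf 1_Z$. Unrolling (4) shows that $B_t^i=\mathsf MQ$, where $Q$ is a linear combination of the functions

$$
g_{j,l}=(\mathsf{SM})^j\mathbf 1_{Z_l},\qquad 0\le j<i.
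$$

Its coefficients are table entries or ones. To run (4), it suffices to know $g_{j,l}$ at the representative points for $j\le r$.

For $j\ge1$, $g_{j,l}(z)$ is the volume of the set of $(x_1,\dots,x_j)\in X_{\rm s}^j$ satisfying

$$
\|x_1-z\|\le\tfrac12,\qquad \|x_{q+1}-f(x_q)\|\le\tfrac12\ \ (q<j),\qquad f(x_j)\in Z_l .
$$

Fixing the piece that contains each $x_q$ splits this set into at most $s^r$ polytopes. Each has dimension at most $nr$ and $O(sr)$ inequalities. Constant inequalities are decided directly, and strictness of the others does not affect the volume. Thus (F1) computes all tables within (6).

It remains to minimize over $X_0$. In each polytope, only the right-hand sides depend on $z$, and they do so affinely. Every candidate vertex, and the slack of every inequality at that vertex, is therefore affine in $z$. There are $(sr)^{O(r)}$ such slacks.

Where the signs of these slacks are constant, the polytope has a fixed triangulation, and its volume is a polynomial of degree at most $nr$. The volume is continuous in $z$ by (3), so the polynomial is also valid on the closure of that region.

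Overlay these hyperplanes for all the polytopes. Since $n$ is fixed, the arrangement has size (6). On each open cell, recover the continuous part of $Q$ by exact interpolation. The remaining part is constant on each $Z_l$. Pulling back by $f$ leaves at most (6) polynomial minimizations over polyhedra in $\mathbb R^n$, and (F2) applies.

**Dimension one.** Store $B_t^i$ as a piecewise polynomial of degree less than $i$, with rational breakpoints. Treat each breakpoint as a separate degenerate piece.

Suppose $B_t^{i-1}$ has $K$ pieces and antiderivative $G$. Then

$$
Q(z)=G(z+\tfrac12)-G(z-\tfrac12)+C_t^i(z)
$$

has $O(K+N)$ pieces. We approximate $\mathsf MQ$ in four steps.

1. Enclose every isolated zero of $Q'$ in a rational subinterval of its piece on which $Q$ varies by at most $\rho/4$. Add the endpoints as breakpoints. On all other pieces, $Q$ is monotone.
2. On each piece of $X_{\rm s}$, the set $f(x,U_j)$ is an interval with affine endpoints. Cut the $x$-axis wherever an endpoint crosses a breakpoint of $Q$. Between cuts, the supremum of $Q$ on that interval is within $\rho/4$ of the maximum of its two endpoint values and a constant. The constant accounts for the values and one-sided limits at breakpoints in the interval.
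3. We now have a maximum of $O(s)$ polynomials on each piece. Enclose their isolated crossings in rational intervals on which each varies by at most $\rho/4$. On every resulting piece, keep a polynomial that is largest at the midpoint. This adds an error of at most $\rho/2$.
4. Round the coefficients, adding a uniform error of at most $\rho/4$.

The total error is at most $\rho$, and the result has $(sr)^{O(1)}(K+N)$ pieces. By induction on $i$, the function $B_t^i$ has $N(sr)^{O(i)}$ pieces, independently of $t$.

The bound on coefficient magnitudes grows by a factor $s^{O(r)}$ per level, so it stays below $s^{O(r^2)}$. Rounded coefficients and new cut points therefore need $(sL)^{O(1)}$ bits. Inherited breakpoints gain $s^{O(1)}$ bits per level. By (F2), all operations and the final minimization fit within (6). ∎

### D. Proof of Proposition 2

For a sparse system, write $\operatorname{err}_E(\xi)=a_0+\sum_ja_j\xi_j$. Put $G=2\cdot8^{3m}$ and $g_j=a_j+G\in[G/2,3G/2]$. For $0\le w\le m$, let $t_w=wG-a_0$. Then $g\cdot\xi=t_w$ exactly when $\xi$ is a solution with $w$ ones.

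Let $y_1,\dots,y_m$ be independent and uniform on $[0,1]$. Inclusion–exclusion gives

$$
F(t):=P(g\cdot y\le t)=\frac1{m!\prod_jg_j}\sum_{\xi\in\{0,1\}^m}(-1)^{|\xi|}(t-g\cdot\xi)_+^m .
$$

Take the backward difference of order $m+1$ and step $h=1/(m+1)$ at $t_w+h$. All its nodes lie in $(t_w-1,t_w+1)$. Terms with $g\cdot\xi\ne t_w$ are polynomials of degree at most $m$ there, so they cancel. What remains is the number of solutions with $w$ ones, multiplied by $(-1)^wh^m/(m!\prod_jg_j)$. Hence $O(m^2)$ values of $F$, each to $O(m^2)$ bits, decide solvability.

The variables $z_j=\sum_{i\le j}g_iy_i/g_j$ lie in $[0,3m]$ and satisfy

$$
z_{j+1}=(g_j/g_{j+1})z_j+y_{j+1}.
$$

Thus $\mathbf x[0]=0$ and $\mathbf x[j]=4mj+z_j$ define a scalar system of the form (1). Let its safe set consist of $\{0\}$, the intervals $4mj+[0,3m]$ for $1\le j<m$, and $4m^2+[0,t/g_m]$.

For $H=m$, its safety probability is $F(t)$, and $s=m^{O(1)}$. An algorithm with a small enough $c$ would contradict ETH. ∎

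### E. Proofs of Theorems 3 and 4

We first build a planar system whose value function performs exact operations on functions of one variable.

#### 1) Rooms and registers

Let $I=[-\frac1{20},\frac1{20}]$. A *room* is a copy of $[-1,1]^2$ with its own coordinates. Rooms are placed along a line, with centers three units apart. The safe set consists of boxes inside the rooms.

The first room, the *sink*, is entirely safe, and $f$ maps it to its center. A trajectory that enters the sink stays there. On every other box, each action maps the state affinely into $[-\frac12,\frac12]^2$ in a previously built room. The two actions agree unless stated otherwise.

The *depth* of a room is the length of the longest chain of rooms leading from it. On a given room, $W_t$ does not depend on $t$ once $t$ exceeds the depth. Call this function $W$, and let $Q_R(p,q)$ be the value of $\mathsf SW$ at the point $(p,q)$ of room $R$.

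Boxes are placed in the *right door* $(\frac12+2I)\times6I$ or in the *top door* $6I\times(\frac12+2I)$. If $|p|\le\frac12$ and $|q|\le\frac1{10}$, then for every point $(\frac12+z,y)$ of the right door,

$$
(\tfrac12+z,y)\in(p,q)+[-\tfrac12,\tfrac12]^2\iff z\le p. \tag{7}
$$

The symmetric statement holds for the top door.

A *register* is a room whose boxes lie in $(\frac12+I)\times6I$. Its *content* is the function $w(z)=\int_{6I}W(\frac12+z,y)\,dy$ on $I$, extended by zero. Write $\mathsf Jw(p)=\int_{-\infty}^pw$. By (7), a register satisfies

$$
Q_R(p,0)=\mathsf Jw(p)\qquad(|p|\le\tfrac12). \tag{8}
$$

A function $\phi$ is *stored* if $\phi=w^+-w^-$ for two registers. A *filter* is a function

$$
K(z)=\sum_{i=1}^8\kappa_i(z-h_i)_+
$$

with rational $|\kappa_i|\le4$ and rational $h_i\in I$.

**Lemma 1.** *Let $\phi$ and $\psi$ be stored. For at most four indices $j$, let $K_j,K_j'$ be filters and let $\sigma_j\in\{\pm1\}$. Let $(\ell_1,\ell_2)$ be either $(z,0)$ or $(y,z-y)$. Then*

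$$
z\mapsto\frac{\mathbf 1_I(z)}{80}\sum_j\sigma_j\int_I\big((K_j*\phi)(\ell_1)+(K_j'*\psi)(\ell_2)\big)_+\,dy
$$

*can be stored by adding $O(1)$ rooms and boxes and increasing the depth by at most two.*

*Proof.* For each $j$, build two rooms $R_j^+$ and $R_j^-$. For each nonzero term $\kappa_i(\cdot-h_i)_+$ of $K_j$, place a box $(\frac12+2I)\times Y_i$ of height $|\kappa_i|/80$ in the right door of both.

Map $(\frac12+z,y)$ to the point $(z-h_i,0)$ of a register of $\phi$. From $R_j^+$, use the register with the sign of $\kappa_i$. From $R_j^-$, use the other one.

For $p,q\in2I$, equations (7) and (8) show that these boxes contribute

$$
\frac{\kappa_i}{80}\int_{-1/10}^p\mathsf J\phi(z-h_i)\,dz=\frac{\kappa_i}{80}\big((\cdot-h_i)_+*\phi\big)(p)
$$

to $Q_{R_j^+}-Q_{R_j^-}$. The equality holds because $\mathsf J\phi(z-h_i)=0$ for $z\le-\frac1{10}$. Use the top doors in the same way for $K_j'$ and $\psi$. Then, on $2I\times2I$,

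$$
Q_{R_j^+}(p,q)-Q_{R_j^-}(p,q)=\tfrac1{80}\big((K_j*\phi)(p)+(K_j'*\psi)(q)\big).
$$

Next build two registers, each with a box $(\frac12+I)\times(y_j+I)$ for every $j$. Map the point $(\frac12+z,y_j+y)$ to $(\ell_1,\ell_2)\in2I\times2I$. In the register of sign $\sigma_j$, the action chooses between $R_j^+$ and $R_j^-$ as the target room. In the other register, the target is $R_j^-$.

The two optimal values differ by

$$
\max(Q_{R_j^+},Q_{R_j^-})-Q_{R_j^-}=(Q_{R_j^+}-Q_{R_j^-})_+ .
$$

Integrating in $y$ and summing over $j$ proves the formula.

Finally, a door has width $0.6$. It can hold eight boxes of height at most $0.05$, or four of height $0.1$, with gaps of $1/40$. ∎

#### 2) Adding and sharpening combs

For a finite multiset $A$ and a function $g$, the *comb* with teeth $A$ and profile $g$ is

$$
g[A]=\sum_{a\in A}g(\cdot-a).
$$

Let $\tau_\omega(z)=(\omega-|z|)_+$. Call a profile *$\omega$-narrow* if it is even, nonnegative, and supported in $[-4\omega,4\omega]$.

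**Lemma 2.** *Let $0<\omega'\le\omega\le1/640$ be rational. Each of the following takes one application of Lemma 1.*

*(a) Suppose $\nu\tau_\omega[A]$ and $\nu\tau_\omega[A']$ are stored, where $\nu>0$. Suppose $A$ and $A'$ are each $4\omega$-separated and $A,A',A+A'\subseteq I/2$. Then $g[A+A']$ can be stored, with sums counted with multiplicity, where $g$ is $\omega$-narrow and has integral $\frac7{300}\nu\omega^5$.*

*(b) Suppose $g[A]$ is stored, where $g$ is $\omega$-narrow with integral $\mu$ and $A\subseteq I/2$ is $64\omega$-separated. Then $\frac\mu{800}\tau_{\omega'}[A]$ can be stored.*

*Proof.* (a) The function $\tau_\omega$ is a filter. Put $h=\nu\,\tau_\omega*\tau_\omega$, which is an even unimodal cubic spline supported in $[-2\omega,2\omega]$. For $p\ge0$ we have $\min(p,q)=p_+-(p-q)_+$. Lemma 1 therefore stores

$$
\frac1{80}\int_I\min\big(h[A](y),\,h[A'](z-y)\big)\,dy .
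$$

Within each comb, the teeth do not overlap. The minimum is thus a sum over pairs of teeth, and the stored function is $g[A+A']$ with

$$
g(z)=\frac1{80}\int\min\big(h(y),h(z-y)\big)\,dy .
$$

This profile is $\omega$-narrow. Since $\min(h(y),h(y'))=h(\max(|y|,|y'|))$, its integral is

$$
\frac1{80}\int_0^{2\omega}8t\,h(t)\,dt=\frac7{300}\nu\omega^5 .
$$

(b) Let $K_0$ equal $\omega'$ on $[-8\omega,8\omega]$ and vanish outside $[-16\omega,16\omega]$. Let $K_1(z)$ equal $z$ on $[-24\omega,24\omega]$ and vanish outside $[-32\omega,32\omega]$. Complete both by linear interpolation. Then $K_1$ and $K_1\pm K_0$ are filters. Put $F_i=K_i*g[A]$, and note that $F_0\ge0$.

If $z$ is farther than $20\omega$ from $A$, then $F_0(z)=0$. If $|z-a|\le20\omega$ for some $a\in A$, then only that tooth contributes to $F_0(z)$ and $F_1(z)$. In this case, evenness of $g$ gives $F_1(z)=\mu(z-a)$. Also $F_0(z)\le\mu\omega'$, with equality when $|z-a|\le4\omega$. Hence

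$$
\mu\tau_{\omega'}[A]=(F_0-|F_1|)_+=(F_1+F_0)_++(F_1-F_0)_+-2(F_1)_+ .
$$

Apply Lemma 1 with four terms and $(\ell_1,\ell_2)=(z,0)$. The integration over $I$ contributes a factor $1/10$. ∎

Part (b) preserves the positions of the teeth exactly, including their digits far below the scale $\omega$.

#### 3) Encoding a sparse system

Take a sparse system with $m$ variables, where $m$ is large. Split the variables into groups of at most $b=\lceil\log_2m\rceil$ bits, using $\lceil m/b\rceil$ groups. Read an assignment to group $i$ as an integer $0\le\xi_i<2^b$. Give the groups distinct primes $p_i\in(2^b,2^{2b})$. The prime number theorem guarantees enough of them.

Let $k=2^D$, and put

$$
\lambda=\frac1{80k},\qquad\eta=2^{-11bk-2},\qquad\omega_l=\lambda\,2^{-11b2^l-8},\qquad\omega=\omega_D=\frac{\lambda\eta}{64}.
$$

Let $G$ be a nonempty set of at most $k$ groups. Let $E$ be a set of equations involving only their variables, so that $|E|\le3bk$. For an assignment $\xi$ to $G$, define

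$$
\operatorname{pos}_{G,E}(\xi)=\lambda\Big(\sum_{i\in G}\frac{\xi_i}{p_i}+\eta\operatorname{err}_E(\xi)\Big).
$$

The first term identifies the assignment. The second records its violations at a much finer scale.

Consider two distinct assignments to a set of at most $j$ groups. Their sums $\sum\xi_i/p_i$ differ, since equality would force $p_i\mid\xi_i-\xi_i'$ for every $i$. The difference is a multiple of $1/\prod p_i$, so it is at least $2^{-2bj}$. On the other hand, $\eta8^{|E|}\le2^{-2bk}/4$. Consequently,

$$
|\operatorname{pos}_{G,E}(\xi')-\operatorname{pos}_{G,\emptyset}(\xi)|\
\begin{cases}=0&\text{if }\xi'=\xi\text{ and }\xi\text{ solves }E,\\ \ge64\omega&\text{otherwise.}\end{cases} \tag{9}
$$

**Lemma 3.** *There is a rational $\nu\ge2^{-O(bk)}$, computable in polynomial time and independent of $G$ and $E$, such that*

$$
\phi_{G,E}=\nu\sum_\xi\tau_\omega\big(\cdot-\operatorname{pos}_{G,E}(\xi)\big)
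$$

*can be stored with depth $O(1+\log k)$. The system is constructed in time polynomial in $m$ and $k$. The teeth are $64\omega$-separated, and the reflected comb can be stored in the same way. All implied constants are absolute.*

*Proof.* The function $\operatorname{err}_E$ is affine. After assigning its constant term to one group, $\operatorname{pos}_{G,E}$ is a sum of one term per group. Let $A_i$ be the set of at most $2^b$ values of the term for group $i$. Pad this list with copies of $\{0\}$ to obtain $k$ sets.

Every partial sumset lies in $I/2$. By the estimates preceding (9), different choices from $j$ of these sets give sums that are at least

$$
\lambda\big(2^{-2bj}-2\eta8^{|E|}\big)\ge\lambda2^{-2bj-1} \tag{10}
$$

apart. This is at least $64\omega_l$ whenever $j\le2^{l+1}$.

For each $A_i$, build a register with the boxes $(\frac12+a+[-\omega_0,\omega_0])\times I$ for $a\in A_i$. Map all of them to the center of the sink. Together with an empty register, it stores a comb on $A_i$ with an $\omega_0$-narrow profile of integral $\omega_0/5$. Lemma 2(b) then stores $\nu_0\tau_{\omega_0}[A_i]$, where $\nu_0=\omega_0/4000$.

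Combine the sets along a balanced binary tree. At level $l$, every comb has profile $\nu_l\tau_{\omega_l}$. Apply Lemma 2(a) to each pair of siblings, followed by Lemma 2(b) with new width $\omega_{l+1}$. The separation hypotheses hold by (10). The new amplitude is

$$
\nu_{l+1}=\frac7{240000}\,\omega_l^5\,\nu_l .
$$

The root stores $\phi_{G,E}$ with $\nu=\nu_D$, and

$$
\log(1/\nu)=O\Big(\sum_{l=0}^D\big(b2^l+\log k\big)\Big)=O(bk).
$$

The tree uses $O(k)$ applications of Lemma 1. Replacing each $A_i$ by $-A_i$ gives the reflection. ∎

#### 4) The planar bound

Let $G$ contain all groups and $E$ all equations. Let $k$ be the least power of two with $k\ge|G|$, so that $bk=O(m)$.

Apply Lemma 2(a) to $\phi_{G,E}$ and the reflection of $\phi_{G,\emptyset}$. The differences of their positions have absolute value at most $\lambda(k+1)\le1/40$, as required. Call the result $w^+-w^-$.

By (9), this comb has one tooth at zero for each solution. All its other teeth are at least $64\omega$ from zero. Therefore

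$$
\int_{-4\omega}^{4\omega}(w^+-w^-)=\frac7{300}\nu\omega^5\cdot\#\{\text{solutions}\}.
$$

The left side is a signed sum of the four numbers $\mathsf Jw^\pm(\pm4\omega)$. By (8), each of them is $P^*$ for a planar instance. To obtain that instance, add one safe initial point in a new room and map it to $(\pm4\omega,0)$ in the relevant register.

Solving these four instances with $L=O(m)$ decides solvability. Under ETH, their accuracy exponent is therefore at least some $c_1>0$.

The construction embeds in any higher dimension. Multiply each box by $[-1,1]^{n-2}$, and let $f$ map the extra coordinates to zero. Thus $\alpha_n\ge c_1$ for all $n\ge2$.

#### 5) Growth with the dimension

Fix $n\ge4$, and put $d=n-1$. Divide the groups evenly into blocks $G_1,\dots,G_d$. Let $k$ be the least power of two that is at least three times the size of the largest block. For large $m$, we have $bk=O(m/n)$ with an absolute constant.

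A *test* is a set $T\subseteq\{1,\dots,d\}$ of size one or three. Put $G_T=\bigcup_{i\in T}G_i$. If $|T|=1$, let $E_T=\emptyset$. If $|T|=3$, let $E_T$ contain all equations whose variables lie in $G_T$. Every equation belongs to some test.

Store $\phi_T=\phi_{G_T,E_T}=w_T^+-w_T^-$ for each test, and embed the resulting system in $\mathbb R^n$. Add one more room $[-1,1]^n$, called the *hall*. In a further room, add a safe initial box $X_0$ that $f$ translates onto the subset $(I/4)^d\times\{0\}$ of the hall. We index initial states by $u\in(I/4)^d$.

For a test of size $q$ and for $0\le j\le q+1$, put

$$
\kappa_j=(-1)^j\binom{q+1}j,\qquad h_j=\Big(j-\frac{q+1}2\Big)\omega .
$$

Give every pair $(T,j)$ its own interval $Y_{T,j}\subset[-\frac12,\frac12]$ of length $\zeta|\kappa_j|$. Here $\zeta>0$ is a rational depending only on $n$, small enough that the intervals can be placed $\zeta$ apart.

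For each sign vector $\sigma\in\{\pm1\}^T$, place in the hall the safe box

$$
x_i=\sigma_i/2+z_i\ \text{ with }z_i\in2I\quad(i\in T),\qquad x_n\in Y_{T,j}.
$$

Its other coordinates range over $[-1,1]$. Map this box to the point $(\sum_{i\in T}z_i-h_j,\,0)$ of a register of $\phi_T$. If every $\sigma_i=+1$, use the register whose sign is opposite to that of $\kappa_j$. Otherwise, use the register with the sign of $\kappa_j$.

In coordinate $i$, the noise cube centered at $(u,0)$ covers $\frac12+z_i$ exactly when $z_i\le u_i$. It covers $-\frac12+z_i$ exactly when $z_i\ge u_i$. Thus, for almost every $z\in(2I)^T$, it covers exactly one sign vector. By (8), the boxes of $(T,j)$ contribute

$$
\zeta|\kappa_j|\int_{(2I)^T}\mathsf Jw_T^{\operatorname{sgn}\kappa_j}\Big(\sum_i z_i-h_j\Big)dz
\;-\;\zeta\kappa_j\int_{(2I)^T\cap\{z\le u\}}\mathsf J\phi_T\Big(\sum_i z_i-h_j\Big)dz \tag{11}
$$

to the optimal safety probability from $u$. The first term does not depend on $u$. Let $P_0$ be the sum of all these first terms.

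In the second term, the lower limits of integration can be removed. Indeed, if $z\le u$ and some $z_i<-\frac1{10}$, then

$$
\sum_iz_i-h_j<-\tfrac1{10}+\tfrac2{80}+2\omega<-\tfrac1{20},
$$

and the integrand vanishes. The second integral therefore equals $\mathsf J^{q+1}\phi_T(\sum_{i\in T}u_i-h_j)$.

Summing over $j$ takes a central difference of order $q+1$ and step $\omega$. With $\chi=\mathbf 1_{[-\omega/2,\omega/2]}$, we obtain

$$
W_H(u)=P_0-\zeta\sum_T\Phi_T\Big(\sum_{i\in T}u_i\Big),\qquad \Phi_T=\chi^{*(|T|+1)}*\phi_T. \tag{12}
$$

Since $\tau_\omega=\chi*\chi$, the function $\Phi_T$ is a comb with the B-spline profile $\nu\chi^{*(|T|+3)}$. Its teeth have radius at most $3\omega$ and do not overlap. Each attains its maximum at its center. That maximum is $\frac23\nu\omega^3$ for $|T|=1$ and $\frac{11}{20}\nu\omega^5$ for $|T|=3$. Let $\Gamma$ be $\zeta$ times the sum of these maxima over all tests.

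Suppose $\xi$ solves the sparse system. Take $u_i=\operatorname{pos}_{G_i,\emptyset}(\xi)$, which lies in $I/4$. Every test then attains its maximum, so

$$
P^*=P_0-\Gamma. \tag{13}
$$

Conversely, suppose every test is positive at some $u$. The tests of size one determine an assignment $\xi$ with $|u_i-\operatorname{pos}_{G_i,\emptyset}(\xi)|\le3\omega$ for all $i$. Each test of size three then has a tooth $\xi'$ with

$$
|\operatorname{pos}_{G_T,E_T}(\xi')-\operatorname{pos}_{G_T,\emptyset}(\xi)|\le12\omega .
$$

By (9), $\xi$ solves $E_T$. Hence $\xi$ solves every equation. For an unsolvable system, it follows that some test vanishes at each $u$, and

$$
P^*\ge P_0-\Gamma+\tfrac12\zeta\nu\omega^5. \tag{14}
$$

#### 6) Conclusion of the proofs

Let $\epsilon=2^{-L}$ be the largest power of two with $8\epsilon\le\frac12\zeta\nu\omega^5$. By Lemma 3, $L=\Theta(m/n)$. In particular, $L\le c_2m/n$ for large $m$, with $c_2$ absolute.

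The constant $P_0$ is a sum of integrals, in at most three variables, of the Lipschitz functions $\mathsf Jw_T^\pm$. Each value of these functions is $P^*$ for a *planar* instance. Proposition 1 computes such a value, within a small multiple of $\epsilon$, in time $m^{O(1)}\epsilon^{-5}$. Riemann sums therefore give $P_0$ within $\epsilon$ in time $m^{O(1)}\epsilon^{-8}$.

Since $\Gamma$ is an explicit rational, we can then compute a multiple $p$ of $\epsilon$ with

$$
P_0-\Gamma+\epsilon<p\le P_0-\Gamma+4\epsilon .
$$

By (13) and (14), a solvable system gives $P^*<p-\epsilon$, and an unsolvable system gives $P^*\ge p+\epsilon$.

An algorithm with exponent $\gamma$ would thus decide solvability in time

$$
m^{O(1)}\,2^{\max(\gamma,8)\,c_2m/n}.
$$

A sound checker with exponent $\gamma$ would recognize unsolvable systems nondeterministically in the same time, by guessing the certificate. Under the respective hypothesis, $\max(\gamma,8)\ge c_0n/c_2$.

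Fix $n_0\ge4$ with $n_0>8c_2/c_0$. For $n\ge n_0$, we get $\gamma\ge c_0n/c_2$, which is the bound of Theorem 4. Together with the planar bound, it gives the lower bound of Theorem 3 with $c=\min(c_0/c_2,\,c_1/n_0)$. The upper bound is Proposition 1.

It remains to check the four restrictions. Both constructions have size $m^{O(1)}=L^{O(1)}$ and depth $O(\log m)=O(\log L)$, and we take $H$ just above the depth. All safe pieces and initial sets are boxes. All linear parts have entries in $\{0,\pm1\}$.

Boxes that carry different affine maps are at least $\min(1/40,\zeta)$ apart, and the rooms occupy a set of diameter $m^{O(1)}$. Hence $f$ is Lipschitz on $X_{\rm s}\times U$ with constant $m^{O(1)}$, and it extends coordinatewise to all states with the same constant. By (3), the kernel is Lipschitz as well. ∎
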